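# Generalized integrated chance constraints at small levels: exact equivalence with penalty problems for generic smooth subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected violations of random constraints can be bounded by prescribed levels or added to the objective with weights. Branda proved that the two problems are asymptotically equivalent as the levels tend to zero. We show that, without convexity, the equivalence is typically exact before the limit is reached. We assume twice differentiable subanalytic data, a compactly supported distribution, an almost surely feasible point, and a compact decision set which may be convex, mixed-integer or of positive reach. The penalties are powers of norms, and linear penalties need further conditions on the distribution. For almost every right-hand side and linear perturbation of the objective, every sufficiently small positive vector of levels then has a vector of weights for which both problems have the same unique global solution. The levels may be of arbitrarily different orders. For a single definable constraint we prove a dichotomy which needs no perturbation, smoothness or almost surely feasible point.

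**Keywords:** integrated chance constraints; penalty functions; nonconvex duality; generic properties; o-minimal structures

**AMS Subject Classification:** 90C15; 90C26; 90C31

## 1. Introduction

A generalized integrated chance constraint bounds the expected penalty for violating a group of random inequalities. It is often more convenient to move the expected penalties into the objective. Every solution of the resulting penalty problem solves the constrained problem for the levels it attains [14]. Without convexity the converse fails: a solution for prescribed levels may be missed by every choice of weights, see e.g. [5, Example 3.1].

Branda [2, Theorem 2.1] proved an asymptotic substitute. If some decision satisfies the random constraints almost surely, then large penalty parameters give solutions feasible for any positive levels. Moreover, the two optimal values bound each other up to vanishing terms. That theorem follows a similar result for chance constraints in [13]. It does not assert that a penalty solution is optimal for the prescribed levels.

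Later work added convergence of solutions and exact penalization under calmness for discrete distributions [3,4]. General exact penalty theory is developed in [9], and for chance constrained programs and their approximations in [8,17]. Applied to the expected violations themselves, exact penalization recovers the problem with zero levels. For positive levels it uses a different objective, which penalizes the excess over the level.

Closer to our question is the idea of Li [15], see also [16], that raising the data to a sufficiently high power can remove a duality gap. In our setting the penalty function is fixed by the model, and it may be linear. Generic regularity under perturbations is studied in [1,11,19]. These results do not directly give a statement valid for all small levels. At level zero the integrated constraints are degenerate, and the weights of the active constraints diverge as the levels decrease.

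We prove that the two problems have the same unique global solution for **all** small positive levels and suitable weights. The bounds on optimal values become an equality, and the optimal value is convex in the levels near zero. The result holds for smooth subanalytic data satisfying the assumptions of Theorem 2.1, outside a closed null set of right-hand sides and linear perturbations. No constraint qualification or second-order condition is assumed. Our hypotheses are stronger than those of [2], under which the conclusion is false.

The main step is a uniqueness theorem. For fixed weights, it is elementary that the penalty problem has a unique solution for almost every linear perturbation. We obtain uniqueness for all large weight vectors simultaneously. We first show that two global solutions have almost equal penalty terms, relative to their distance. The envelope identity and a bound on total variation then show that ties occur only for a small set of perturbations.

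Section 2 formulates the problems and gives the equivalence theorems. Section 3 proves the uniqueness theorem. Section 4 contains counterexamples, and Section 5 concludes.

## 2. Relation between integrated chance constrained and penalty problems

Let $X\subset\mathbb R^n$, and let $\xi$ be a random vector with support $\Xi\subset\mathbb R^{n'}$. For $j=1,\dots,m$, let $g_j=(g_{j1},\dots,g_{jk_j})$ be a group of constraint functions with penalty function $\vartheta_j$. For $b\in\mathbb R^m$ and $c\in\mathbb R^n$ put
$$
f_c(x)=f(x)+c^\top x,\qquad u_j(x,\xi)=g_j(x,\xi)-b_j\mathbf 1,\qquad p_j(x)=\mathbb E\,\vartheta_j(u_j(x,\xi)).
$$
The problem with generalized integrated chance constraints is
$$
\varphi_L^{ICC}=\min_{x\in X}\{f_c(x):\ p_j(x)\le L_j,\ j=1,\dots,m\}. \tag{1}
$$
The problem with penalty objective and weights $N\in\mathbb R^m_+$ is
$$
\varphi_N=\min_{x\in X}\Big[f_c(x)+\sum_{j=1}^mN_jp_j(x)\Big]. \tag{2}
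$$
In [2] all weights are equal. Separate weights amount to rescaling the functions $\vartheta_j$, and they are needed to match $m$ separate levels.

With $G_j(x)=\max_{\xi\in\Xi}\max_ig_{ji}(x,\xi)$, the common limit problem is
$$
V(b,c)=\min_{x\in X}\{f_c(x):\ G_j(x)\le b_j,\ j=1,\dots,m\}. \tag{3}
$$
Under the assumptions below, $p_j(x)=0$ if and only if $G_j(x)\le b_j$. Thus feasibility of (3) is assumption (iii) of [2, Theorem 2.1].

*Subanalytic* always means globally subanalytic. This includes semialgebraic sets and functions, and functions analytic near a compact box and restricted to it. *Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, which contains the subanalytic sets, the exponential and the logarithm. We use the following facts, see [10] for (T1)–(T4) and [6,7] for (T5). Facts (T1)–(T3) also hold with "subanalytic" in place of "definable".

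- **(T1)** Sets described by first-order formulas from definable sets are definable. A definable family of nonempty sets has a definable selection.
- **(T2)** A definable set has a Lebesgue null boundary. It has finitely many components, each connected by continuous paths that are $C^1$ off a finite set. A definable function is $C^2$ on a definable open subset of full measure in its domain.
- **(T3)** For a definable family of functions on an interval there is $M$ such that, after removal of at most $M$ points, each member is $C^2$ and monotone on each remaining interval.
- **(T4)** A positive subanalytic function of $r\in(0,1]$ is at least $r^\alpha$ near zero, for some $\alpha>0$.
- **(T5)** A parametric integral of a subanalytic function, if it converges absolutely for all parameters, is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. In particular, it is definable.

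We write $u^+$ for the componentwise positive part. A norm is *monotone* if $|v_i|\le|w_i|$ for all $i$ implies $\|v\|\le\|w\|$.

**Theorem 2.1.** *Assume that*

(i) *$X$ is nonempty, compact and subanalytic, and for some $\kappa\ge0$*
$$
\operatorname{dist}((1-t)x+ty,\,X)\le\kappa\,t(1-t)\|x-y\|^2\qquad(x,y\in X,\ 0\le t\le1);
$$

(ii) *$\Xi$ is compact, and either $\Xi$ is finite or $\xi$ has a subanalytic density;*

(iii) *$f$ and $g_{ji}$ are subanalytic and $C^2$ on neighbourhoods of $\operatorname{conv}X$ and $\operatorname{conv}X\times\operatorname{conv}\Xi$, respectively;*

(iv) *$\vartheta_j(u)=\|u^+\|_j^{o_j}$, where $\|\cdot\|_j$ is a monotone semialgebraic norm and $o_j\ge1$ is rational;*

(v) *whenever $o_j=1$, the norm $\|\cdot\|_j$ is polyhedral, $\Xi$ is a convex body, and the density lies on $\Xi$ between two positive multiples of a log-concave function.*

*Then there is a closed null set $Z\subset\mathbb R^{m+n}$ with the following property. Let $(b,c)\notin Z$ and let (3) be feasible. Then (3) has a unique solution $x^*$. With $A=\{j:G_j(x^*)=b_j\}$, there is $R>0$ such that:*

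(a) *For every $N\in[R,\infty)^m$, problem (2) has a unique solution $x_N$. It is also the unique solution of (1) with $L=p(x_N)$.*

(b) *Suppose in addition that*
$$
P\big(\max_ig_{ji}(x^*,\xi)=b_j\big)=0\quad\text{for every }j\in A\text{ with }o_j=1. \tag{4}
$$
*Then there is $L_0>0$ such that for every $L\in(0,L_0]^m$ there is $N\in[R,\infty)^m$ for which $x_N$ is the unique solution of both (1) and (2). Moreover, $p_j(x_N)=L_j$ for $j\in A$, $p_j(x_N)=0$ for $j\notin A$, and*
$$
\varphi^{ICC}_L=\varphi_N-\sum_{j\in A}N_jL_j=\max_{M\in[R,\infty)^m}\Big[\varphi_M-\sum_{j\in A}M_jL_j\Big]. \tag{5}
$$
*In particular, $L\mapsto\varphi_L^{ICC}$ is convex on $(0,L_0]^m$.*

*Proof.* We use Theorem 3.1, which is proved independently in Section 3.

*Step 1: the exceptional set.* Each $p_j$ is a continuous function of $(x,b_j)$, and it is definable by (T5). Hence the optimal values and solution sets of (1)–(3) are definable in all parameters.

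Among the pairs $(b,c)$ for which (3) is feasible, define two definable sets:

- $Z_1$ consists of the pairs such that, for every $R$, problem (2) has several solutions for some $N\in[R,\infty)^m$.
- $Z_2$ consists of the pairs having no neighbourhood on which $V$ is finite and $C^1$, with each $\partial V/\partial b_j$ either identically zero or nowhere zero.

The first set is null by Theorem 3.1 and Fubini's theorem. The second is null by (T2). Let $Z$ be the closure of their union, which is null by (T2). Fix a feasible pair $(b,c)\notin Z$.

Every solution of (3) equals $\nabla_cV(b,c)$, so the solution $x^*$ is unique. We claim that
$$
\frac{\partial V}{\partial b_j}(b,c)<0\qquad(j\in A). \tag{6}
$$
Otherwise, since $V$ is nonincreasing in $b_j$, this derivative vanishes near $(b,c)$. Then $V(b-te_j,c)=V(b,c)$ for small $t>0$. A solution for $b-te_j$ is therefore a solution for $b$, so it equals $x^*$. This contradicts $G_j(x^*)=b_j$.

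*Step 2: part (a).* Consider solutions of (2) as $\min_jN_j\to\infty$, or solutions of (1) as $L\to0$. Comparison with $x^*$ shows that their cluster points are feasible for (3) and have objective value at most $V=V(b,c)$. Hence these solutions converge to $x^*$, and $\varphi_N\to V$.

The set $U=\{x\in X:G_j(x)<b_j\text{ for all }j\notin A\}$ is a neighbourhood of $x^*$ in $X$. Choose $R$ so that for every $N\in[R,\infty)^m$ the solution $x_N$ is unique and lies in $U$. If $y$ solves (1) with $L=p(x_N)$, then $f_c(y)\le f_c(x_N)$ and $p(y)\le p(x_N)$. Thus $y$ solves (2), and $y=x_N$.

*Step 3: active constraints need large weights.* Assume (4) and fix $j\in A$. For $t>0$ let $x_t$ solve (3) with right-hand side $b+te_j$. As in Step 2, $x_t\to x^*$ when $t\downarrow0$. With the penalties still evaluated at $b$, we have $p_k(x_t)=0$ for $k\ne j$, and
$$
p_j(x_t)\le C\,t^{o_j}\,P\big(\max_ig_{ji}(x_t,\xi)>b_j\big)=o(t).
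$$
The last equality is clear for $o_j>1$. For $o_j=1$, the upper limit of the probability is at most $P(\max_ig_{ji}(x^*,\xi)\ge b_j)$, which is zero by (4).

Consequently $\varphi_N\le V(b+te_j,c)+R\cdot o(t)$ whenever $N_j\le R$. By (6), the right side is less than $V$ for a fixed small $t$. So there is $\varepsilon>0$ such that
$$
\varphi_N>V-\varepsilon\quad\Longrightarrow\quad N_j>R\ \text{ for all }j\in A. \tag{7}
$$

*Step 4: part (b).* Choose $T\ge R$ with $\varphi_{T\mathbf 1}>V-\varepsilon/2$. Choose $L_0<\varepsilon/(2mT)$ so small that all solutions of (1) lie in $U$ for $L\in(0,L_0]^m$.

Fix such an $L$. Since $\varphi_N\le V$, the continuous function $\varphi_N-N^\top L$ attains its maximum over $[R,\infty)^m$ at some $N$. The maximum exceeds $V-\varepsilon$, so (7) gives $N_j>R$ for $j\in A$.

By uniqueness of $x_N$ and Danskin's theorem, the optimal value of (2) is differentiable at $N$ with gradient $p(x_N)$. Hence $p_j(x_N)=L_j$ for $j\in A$. For $j\notin A$ we have $p_j(x_N)=0$, because $x_N\in U$. In particular, $x_N$ is feasible for (1).

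Any solution $y$ of (1) lies in $U$, so $p(y)\le p(x_N)$. Also $f_c(y)\le f_c(x_N)$. Thus $y$ solves (2), and $y=x_N$. Finally, $\varphi_M\le f_c(x_N)+\sum_{j\in A}M_jL_j$ for all $M$, with equality at $M=N$. This is (5). ∎

**Remark 1.** The inequality in (i) holds for convex sets and for compact sets of positive reach. It also holds for finite unions of disjoint compact convex sets, with $\kappa=2/\sigma$, where $\sigma$ is the least distance between two pieces. Bounded mixed-integer polyhedral sets are therefore covered. The functions $f$ and $g_{ji}$ may be arbitrary polynomials.

**Remark 2.** Assumption (iv) includes the penalties $\sum_i([u_i]^+)^o$, for rational $o\ge1$, and $\max_i[u_i]^+$ from [2]. If all $o_j>1$, then (v) and (4) are void. The blending problem of [2], restricted to a box, satisfies (i)–(v) with any polynomial cost. It satisfies (4) whenever $x_1^*>0$.

For one constraint a much simpler argument is available. It needs no perturbation, smoothness or feasibility of (3). It also applies to equal weights in (2) and the aggregated constraint $\sum_jp_j(x)\le L$.

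**Theorem 2.2.** *Let $m=1$ and fix any $(b,c)$. Let $X$ be nonempty and compact, and let $f_c$ and $p=p_1$ be continuous and definable on $X$. Put $L_*=\min_Xp$. Then exactly one of the following holds.*

(a) *For all large $N$, problem (2) has the same solutions as (1) with $L=L_*$.*

(b) *There is a decreasing homeomorphism $L\mapsto N(L)$ of an interval $(L_*,L_0)$ onto a half-line $(N_0,\infty)$ such that (1) with level $L$ and (2) with weight $N(L)$ have the same solutions. These solutions satisfy $p=L$.*

*Proof.* The function $v(\ell)=\varphi_\ell^{ICC}$, $\ell\ge L_*$, is definable, bounded, nonincreasing and right-continuous at $L_*$. For $N>0$ we have $\varphi_N=\min_\ell[v(\ell)+N\ell]$, and $\ell=p(x)$ attains this minimum for each solution $x$ of (2). Hence, if $L$ is the unique minimizer, then (1) and (2) have the same solutions, and $p=L$ on them.

By (T2), $v$ is $C^2$ on some interval $(L_*,L_1]$, and $v''$ has constant sign there, possibly zero. Suppose $v'$ is bounded there. Then $v(\ell)\ge v(L_*)-M(\ell-L_*)$ for some $M$ and all $\ell\ge L_*$. So $L_*$ is the unique minimizer for $N>M$, which gives (a).

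Otherwise $v'(L)\to-\infty$ as $L\downarrow L_*$, and $v''>0$. Put $N(L)=-v'(L)$. By strict convexity, $L$ is the unique minimizer of $v(\ell)+N(L)\ell$ on $[L_*,L_1]$. For $L$ near $L_*$, the number $N(L)(L_1-L)$ exceeds the oscillation of $v$, which excludes all $\ell\ge L_1$. This gives (b). The two cases are clearly incompatible. ∎

## 3. Uniqueness of solutions for all large weights

Assumptions (i)–(v) are in force throughout this section.

**Theorem 3.1.** *There is $\theta>0$ such that the following holds for almost every $b$ for which (3) is feasible. For each bounded open box $K\subset\mathbb R^n$ there are $C$ and $R_0$ such that, for $R\ge R_0$, the set*
$$
B_R=\{c\in K:\ \text{(2) has more than one solution for some }N\in[R,\infty)^m\}
$$
*has volume at most $CR^{-\theta}$.*

### 3.1. The distribution and the right-hand sides

**Lemma 3.2.** *There are $a>0$ and $D\ge1$ such that $P(\|\xi-\zeta\|\le r)\ge a\min\{r,1\}^D$ for all $\zeta\in\Xi$ and $r>0$.*

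*Proof.* The case of finite support is clear, so let $\chi$ be the density. For $r\in(0,1]$, let $s(r)$ be the supremum of those $s\in(0,1]$ for which every ball $B(\zeta,r)$, $\zeta\in\Xi$, contains a ball of radius $s$ on which $\chi\ge s$.

Such numbers $s$ exist. Indeed, cover $\Xi$ by finitely many open balls of radius $r/2$ centred in $\Xi$. Each meets some set $\{\chi\ge s\}$, $s>0$, in positive measure, and so in a set with interior points by (T2). Every $B(\zeta,r)$ contains one of these finitely many balls.

The function $s(r)$ is positive, nondecreasing and subanalytic. The probability is at least a constant times $s(r)^{n'+1}$, and (T4) finishes the proof. ∎

We put
$$
\eta=\frac1{D+\max_jo_j},\qquad\theta=\frac\eta4 .
$$

For $x,y\in X$ and $t\in[0,1]$, let $z$ be a point of $X$ nearest to $(1-t)x+ty$. By (i) and (iii), there is $\rho>0$, independent of $b$ and $c$, such that
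$$
g_{ji}(z,\xi)\le(1-t)g_{ji}(x,\xi)+t\,g_{ji}(y,\xi)+\rho\,t(1-t)\|x-y\|^2 \tag{8}
$$
for all $i,j$ and $\xi\in\Xi$. The same inequality holds for $f_c$, with a constant uniform over bounded sets of $c$.

Let $H(x)=\max_j(G_j(x)-b_j)$. Call $b$ *regular* if for every $x\in X$ with $H(x)\le0$ there is $y\in X$ with $H(y)+\rho\|y-x\|^2<0$. The next lemma is a variant of the finiteness theorem for singular diagonal perturbations in [1].

**Lemma 3.3.** *Almost every $b$ is regular.*

*Proof.* Fix $b$. Call $x\in X$ critical if $H(y)+\rho\|y-x\|^2\ge H(x)$ for all $y\in X$. Any two critical points satisfy $|H(x)-H(y)|\le\rho\|x-y\|^2$. Hence $H$ is constant along $C^1$ paths of critical points. By (T2), it takes finitely many values on the definable set of critical points.

If $b+t\mathbf 1$ is not regular, there is $x$ with $H(x)\le t\le H(y)+\rho\|y-x\|^2$ for all $y\in X$. Then $x$ is critical and $H(x)=t$. So the definable set of non-regular vectors meets each line parallel to $\mathbf 1$ in a finite set. It is null by Fubini's theorem. ∎

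### 3.2. Estimates for one solution

Fix a regular $b$ for which (3) is feasible, and fix the box $K$. From now on $c\in K$ and $N\in[R_0,\infty)^m$, where $R_0\ge1$ is enlarged finitely many times. Constants $C$ may depend on the data, $b$ and $K$, but not on $c$ or $N$.

**Lemma 3.4.** *There is $\delta>0$ with the following property. If $x\in X$, $H(x)\le\delta$ and $s\in[0,\delta]$, then some $z\in X$ satisfies*
$$
f_c(z)\le f_c(x)+Cs,\qquad u_j(z,\xi)^+\le(u_j(x,\xi)-s\mathbf 1)^+\quad\text{for all }j\text{ and }\xi\in\Xi .
$$

*Proof.* The continuous function $x\mapsto\min_{y\in X}[H(y)+\rho\|y-x\|^2]$ is negative on $\{H\le0\}$. By compactness, it is at most $-\delta$ on $\{H\le\delta\}$ for some $\delta>0$.

Take a minimizing $y$ and use (8) with $t=s/\delta$. This gives $u_j(z,\xi)\le(1-t)u_j(x,\xi)-s\mathbf 1$, which implies the second inequality. The first follows from (8) for $f_c$. ∎

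**Lemma 3.5.** *Every solution $x$ of (2) satisfies $H(x)\le\delta/2$ and*
$$
N_jp_j(x)\le CN_j^{-\eta}\qquad(j=1,\dots,m). \tag{9}
$$
*If $o_j=1$, then also*
$$
P\big(u_j(x,\xi)^+\ne0\big)\le C/N_j. \tag{10}
$$

*Proof.* Comparison with a feasible point of (3) gives $N_jp_j(x)\le C$. Let $\tau_j=(G_j(x)-b_j)^+$. If $\tau_j>0$, some component of $u_j(x,\cdot)$ is at least $\tau_j/2$ on the part of $\Xi$ within distance $\tau_j/C$ of a maximizing point. By Lemma 3.2, $p_j(x)\ge\tau_j^{D+o_j}/C$. Hence $\tau_j\le CN_j^{-\eta}$, and $H(x)\le\delta/2$ for large $R_0$.

Compare $x$ with the point $z$ of Lemma 3.4. None of the penalty terms increases, so optimality of $x$ gives
$$
N_j\,\mathbb E\big[\vartheta_j(u_j(x,\xi))-\vartheta_j(u_j(x,\xi)-s\mathbf 1)\big]\le Cs\qquad(0\le s\le\delta). \tag{11}
$$
Taking $s=\tau_j$ proves (9).

Now let $o_j=1$. If $v=\max_iu_i\ge s>0$, then $(u-s\mathbf 1)^+\le(1-s/v)u^+$. Therefore
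$$
\vartheta_j(u)-\vartheta_j(u-s\mathbf 1)\ge(s/v)\|u^+\|_j\ge s/C .
$$
By (11), $N_jP(\max_iu_{ji}(x,\xi)\ge s)\le C$. Letting $s\downarrow0$ proves (10). ∎

### 3.3. Estimates for two solutions

**Lemma 3.6.** *If $x^0$ and $x^1$ solve (2) for the same $c$ and $N$, then*
$$
N_j\,|p_j(x^1)-p_j(x^0)|\le CN_j^{-\theta}\,\|x^1-x^0\|\qquad(j=1,\dots,m).
$$

*Proof.* Fix $j$ and let $d=\|x^1-x^0\|>0$. If $d\ge N_j^{-\eta/2}$, the claim follows from (9). Assume therefore that
$$
d<N_j^{-\eta/2}. \tag{12}
$$
For each $k$, put $\bar u_k(\xi)=\frac12(u_k(x^0,\xi)+u_k(x^1,\xi))$ and
$$
J_k=\tfrac12\big(p_k(x^0)+p_k(x^1)\big)-\mathbb E\,\vartheta_k(\bar u_k).
$$
Since $\vartheta_k$ is convex, $J_k\ge0$.

Let $s=\rho d^2/4$, which is at most $\delta/2$ for large $R_0$. By (8) with $t=1/2$, some $z\in X$ satisfies $u_k(z,\xi)\le\bar u_k(\xi)+s\mathbf 1$ for all $k$ and $\xi$. In particular $H(z)\le\delta$. Lemma 3.4 applied to $z$ gives $\tilde z\in X$ with
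$$
u_k(\tilde z,\xi)^+\le\bar u_k(\xi)^+,\qquad f_c(\tilde z)\le\tfrac12\big(f_c(x^0)+f_c(x^1)\big)+Cd^2 .
$$
Both $x^0$ and $x^1$ are optimal, so $\sum_kN_kJ_k\le Cd^2$. Hence
$$
N_jJ_j\le Cd^2. \tag{13}
$$
In the rest of the proof we omit the index $j$.

*Case 1: $o>1$.* Put $\alpha_k=p(x^k)^{1/o}$ for $k=0,1$. Minkowski's inequality gives
$$
J\ge\frac{\alpha_0^o+\alpha_1^o}2-\Big(\frac{\alpha_0+\alpha_1}2\Big)^o .
$$
For $(\alpha_0,\alpha_1)=(1-t,1+t)$ with $|t|\le1$, the right side is at least $t^2/C$, while $|\alpha_1^o-\alpha_0^o|\le C|t|$. By homogeneity,
$$
\big(p(x^1)-p(x^0)\big)^2\le CJ\,\big(p(x^0)+p(x^1)\big).
$$
Together with (9) and (13), this gives $N|p(x^1)-p(x^0)|\le CN^{-\eta/2}d$.

*Case 2: $o=1$.* Here the curvature must come from the distribution. We use the isoperimetric inequality of [12,18]. Let $\mu$ be a finite measure with log-concave density on a convex body $Q$. Let $S_1,S_2,S_3$ be a measurable partition of $Q$ with $\operatorname{dist}(S_1,S_2)\ge\tau>0$. Then
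$$
\min\{\mu(S_1),\mu(S_2)\}\le\frac{\operatorname{diam}Q}{\tau}\,\mu(S_3). \tag{14}
$$
By (v), the distribution of $\xi$ satisfies (14) up to a fixed factor on every convex body $Q\subset\Xi$.

Write $\vartheta(u)=\max_{0\le\nu\le q}\ell_\nu^\top u$ with $\ell_0=0$. Define the following functions on $\Xi$:
$$
w_\nu^k=\ell_\nu^\top u(x^k,\cdot),\qquad\bar w_\nu=\tfrac12(w_\nu^0+w_\nu^1),\qquad\Delta_\nu=w_\nu^1-w_\nu^0,
$$
$$
h^k=\max_\nu w^k_\nu,\qquad\bar h=\max_\nu\bar w_\nu,\qquad\Gamma=\tfrac12(h^0+h^1)-\bar h\ge0 .
$$
Then $\mathbb Eh^k=p(x^k)$ and $\mathbb E\Gamma=J$. By (iii), $\bar w_\nu$ is $C$-Lipschitz, $\Delta_\nu$ is $Cd$-Lipschitz, and $|h^1-h^0|\le Cd$. By (10), the set $Y=\{h^0>0\}\cup\{h^1>0\}$ has $P(Y)\le C/N$.

By Lemma 3.2, we can take $r=C_1N^{-1/D}$, with a fixed $C_1$, so that every set $Q=\Xi\cap\bar B(\zeta,r)$, $\zeta\in\Xi$, has $P(Q)\ge2P(Y)$. Let the centres range over a maximal $r$-separated subset of $\Xi$. The resulting sets $Q$ cover $\Xi$, and no point lies in more than $3^{n'}$ of them.

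Put $\omega=N^{-\theta}$ and $\gamma=\omega d$, and fix one $Q$. Since $\theta<1/D$, each interval $\Delta_\nu(Q)$ has length at most $Cdr\le\gamma$ for large $R_0$. It therefore meets at most two of the open intervals $(l\gamma,(l+1)\gamma)$, $l=0,\dots,2q$. As $\Delta_0=0$, one of these intervals meets none of the sets $\Delta_\nu(Q)$. For this $l$, the indices split into
$$
I^-=\{\nu:\Delta_\nu\le l\gamma\text{ on }Q\}\ni0,\qquad I^+=\{\nu:\Delta_\nu\ge(l+1)\gamma\text{ on }Q\}.
$$
Put $M^\pm=\max_{\nu\in I^\pm}\bar w_\nu$ and $T=M^+-M^-$. Partition $Q$ into
$$
S_1=\{T\le0\},\qquad S_3=\{0<T<\gamma/4\},\qquad S_2=\{T\ge\gamma/4\}.
$$
If $I^+$ is empty, take $S_1=Q$.

On $S_1$ we have $\bar h=M^-\le h^0+l\gamma/2$. Since $h^1-h^0=2(\bar h-h^0)+2\Gamma$, and $h^0=h^1=0$ outside $Y$,
$$
(h^1-h^0)^+\le2q\gamma\,\mathbb 1_Y+2\Gamma\qquad\text{on }S_1. \tag{15}
$$

On $S_3$ we have $\bar h=M^+$, $h^1\ge M^++(l+1)\gamma/2$ and $h^0\ge M^--l\gamma/2$. Thus $\Gamma\ge\gamma/4-T/2\ge\gamma/8$ there, and
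$$
P(S_3)\le\frac8\gamma\,\mathbb E[\Gamma\mathbb 1_Q]. \tag{16}
$$

Outside $Y$ all $\bar w_\nu$ are nonpositive and $M^-=0$. So $Q\setminus Y\subset S_1$ and $S_2\subset Y$. It follows that $P(S_1)\ge P(Y)\ge P(S_2)$. As $T$ is $C$-Lipschitz, $\operatorname{dist}(S_1,S_2)\ge\gamma/C$. Now (14) and (16) give
$$
P(S_2)\le\frac{Cr}{\gamma^2}\,\mathbb E[\Gamma\mathbb 1_Q]. \tag{17}
$$

Use (15) on $S_1$, and use $|h^1-h^0|\le Cd$ with (16) and (17) on $S_2\cup S_3$. Summing over the cover and applying (13), we obtain
$$
N\big(p(x^1)-p(x^0)\big)\le CN\Big[\gamma P(Y)+\Big(1+\frac d\gamma+\frac{dr}{\gamma^2}\Big)J\Big]\le Cd\Big[\omega+d+\frac d\omega+\frac r{\omega^2}\Big].
$$
By (12), $d\le\omega^2$. Also $r\le C\omega^3$, because $3\theta\le1/D$. The last bracket is thus at most $C\omega$. Interchanging $x^0$ and $x^1$ finishes the proof. ∎

### 3.4. Proof of Theorem 3.1

By Lemma 3.3 we may assume that $b$ is regular. By (T1) there is a map $N(R,c)\in[R,\infty)^m$, defined for $R\ge R_0$ and $c\in B_R$, at which (2) has at least two solutions. It can be chosen jointly definable in $(R,c)$.

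Fix $R$. Write $N(c)=N(R,c)$, and let $\psi(c)$ be the optimal value of (2) for the parameters $c$ and $N(c)$. By (T2), almost every $c_0\in B_R$ is an interior point of $B_R$ at which $N$ and $\psi$ are differentiable.

Let $x$ solve (2) for $c_0$ and $N(c_0)$. The function
$$
c\mapsto f(x)+c^\top x+\sum_jN_j(c)p_j(x)-\psi(c)
$$
is nonnegative and vanishes at $c_0$. Hence
$$
\nabla\psi(c_0)=x+\sum_jp_j(x)\nabla N_j(c_0).
$$
Subtract these identities for two distinct solutions and apply Lemma 3.6:
$$
\|x^1-x^0\|\le\sum_j|p_j(x^1)-p_j(x^0)|\,\|\nabla N_j\|\le C\|x^1-x^0\|\sum_jN_j^{-1-\theta}\|\nabla N_j\| .
$$
Put $W_j=N_j^{-\theta}$ on $B_R$ and $W_j=0$ on $K\setminus B_R$. We have shown that
$$
1\le C\sum_j\|\nabla W_j\|\qquad\text{almost everywhere on }B_R. \tag{18}
$$

The restrictions of $W_j$ to lines parallel to a coordinate axis form a definable family, with $R$ among the parameters. By (T3), each has a bounded number of monotone pieces, uniformly in the line and in $R$. Since $0\le W_j\le R^{-\theta}$, integration along these lines gives
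$$
\int_K\Big|\frac{\partial W_j}{\partial c_i}\Big|\,dc\le CR^{-\theta}\qquad(i=1,\dots,n).
$$
Integrating (18) over $B_R$ proves the theorem. ∎

## 4. Examples

All three examples satisfy the assumptions of [2, Theorem 2.1].

**Example 1 (the exceptional set can be nonempty).** Let $x=(y,s)\in[-1,1]^2$, $b=0$, $c=0$ and $\vartheta_j(u)=(u^+)^2$. Put
$$
f=-s,\qquad g_1=a(y)s,\qquad g_2=a(-y)s,\qquad a(y)=\tfrac52+y-\tfrac12y^2 .
$$
With a constant $\xi$, assumptions (i)–(v) hold. For $L=(t,t)$, $0<t\le1$, the unique solution of (1) is $y=0$, $s=2\sqrt t/5$. Its penalty term is $\frac{25}4(N_1+N_2)s^2$. At the points $(\pm1,s)$ the average penalty term is only $5(N_1+N_2)s^2$. So this solution does not solve (2) for any $N\ne0$. For $N=0$, optimality requires $s=1$.

**Example 2 (the inequality in (i) cannot be omitted).** Let
$$
X=\{v\in[0,1]^2:v_1v_2=0\}\times[-1,1]^2,\qquad f(v,s)=-s_1-s_2,\qquad g_j=s_j+\xi v_j .
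$$
Let $\vartheta_j(u)=(u^+)^2$, and let $\xi$ take the values $1$ and $-3$ with equal probability. Take any $(b,c)$ near zero and small $L$.

By homogeneity, block $j$ improves on the point $(v_j,s_j)=(0,b_j)$ by $\beta_j\sqrt{L_j}$ if $v_j=0$ is imposed, and by $\alpha_j\sqrt{L_j}$ if $v_j\ge0$ is free. We have $\alpha_j>\beta_j>0$, as the feasible point $(v_j,s_j-b_j)=\sqrt{L_j/20}\,(1,5)$ shows. Hence
$$
\varphi_L^{ICC}=V-\max\big\{\alpha_1\sqrt{L_1}+\beta_2\sqrt{L_2},\ \beta_1\sqrt{L_1}+\alpha_2\sqrt{L_2}\big\},
$$
and every solution of (1) has $p=L$.

The two branches agree along a ray. If a solution for $L$ on this ray solved (2), then $L$ would minimize $\ell\mapsto\varphi_\ell^{ICC}+N^\top\ell$. Both branches would then have gradient $N$ at $L$, but their gradients differ. Thus Theorem 2.1(b) fails on an open set of pairs $(b,c)$.

**Example 3 (linear penalties need conditions on the distribution).** Let $X=[-\frac14,\frac12]$, $f=-x-x^2$ and $\vartheta(u)=u^+$, with $(b,c)$ near zero. The function $f_c$ is strictly decreasing and strictly concave. An interior point near which $p$ is affine can therefore never solve (2).

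First take $g=x$, with $\xi$ uniform on an interval. Then (i)–(v) hold and (4) fails. For every small $L>0$, the solution $b+L$ of (1) is missed by all weights, although the penalty is exact at level zero.

Next take $g=x+\xi$. Let $\xi$ have a smooth compactly supported density which vanishes on intervals accumulating from the left at $\max\Xi=0$. Now (4) holds, but (ii) and (v) fail. The function $p$ is increasing and affine on intervals accumulating from the right at $b$, so arbitrarily small levels are again missed.

## 5. Conclusion

For smooth subanalytic problems satisfying the assumptions of Theorem 2.1, the asymptotic equivalence of [2] is generically an exact equivalence at all small positive levels. The two problems share a unique global solution, and their optimal values are related by (5). For a single definable constraint, either the penalty is exact at the least feasible level, or it reproduces every slightly larger level.

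We have not estimated the threshold $L_0$, which depends on $(b,c)$. For several constraints, the result still requires a compactly supported distribution and an almost surely feasible point.
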